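# Stepsizes that globalize the Newton-min algorithm for P-matrices and the semismooth Newton method for regular equations

Claude

*Autonomous unpublished manuscript*

The Newton-min algorithm solves the linear complementarity problem (LCP) "$0\leqslant x\perp(Mx+q)\geqslant0$" by Newton iterations on "$\min(x,Mx+q)=0$". It may cycle when $M$ is a **P**-matrix, and its direction need not decrease the residual at a kink. This paper shows that convergence can be restored without changing the direction. Let $\nu(k)$ be the exponent of $2$ in the integer $k$. With the stepsizes $(3/2)^{\nu(k)}/(k+1)$, the algorithm identifies the solution of every LCP with a **P**-matrix in finitely many iterations, from every starting point. So does the Harker and Pang algorithm, if these numbers are its extra stepsizes and its Armijo test is dropped. Each property characterizes **P**-matrices among nondegenerate matrices. Constant stepsizes and the stepsizes $1/(k+1)$ fail in dimension 3.

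The same idea gives a line search, with a restart safeguard, that makes Newton's method converge for any piecewise smooth equation whose generalized Jacobians are nonsingular on a suitable bounded level set. Under the same regularity and boundedness assumptions, an equation that is semismooth of positive order admits a problem-dependent periodic stepsize sequence that gives global linear convergence. No polynomial bound on the number of iterations is claimed.

**Keywords:** global convergence, Harker and Pang algorithm, line search, linear and nonlinear complementarity problems, Newton-min algorithm, **P**-matrix, piecewise smooth equation, semismooth Newton method.

**AMS MSC 2020:** 49J52, 49M15, 65H10, 65K15, 90C33.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$0\leqslant x\perp(Mx+q)\geqslant0. \tag{1.1}$$

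Its solutions are the zeros of $F(x):=\min(x,Mx+q)$. There is exactly one for each $q$ when $M$ is a **P**-matrix, that is, when its principal minors are positive.

Suppose only that these minors are nonzero ($M$ is *nondegenerate*). Each $I\subseteq[1:n]$ then determines a point $x^{(I)}$ that vanishes outside $I$ and satisfies $(Mx^{(I)}+q)_I=0$. At $x$, the *Newton-min algorithm* selects a set $I$ such that

$$\{i:x_i>(Mx+q)_i\}\subseteq I\subseteq\{i:x_i\geqslant(Mx+q)_i\} \tag{1.2}$$

and moves towards the *target* $x^{(I)}$:

$$x^+=x+\alpha d,\qquad d:=x^{(I)}-x,\qquad \alpha\in(0,1]. \tag{1.3}$$

This is a damped semismooth Newton method [19, 22]. With $\alpha=1$, it converges globally for **M**-matrices and nearby matrices [1, 17], but it can cycle for **P**-matrices [4].

A line search on $\Theta:=\frac12\|F\|^2$ is the obvious remedy. Its analysis is difficult, because $d$ may be an ascent direction at a kink and the stepsizes may collapse near one. Pang's convergence theorem [20] accordingly makes assumptions on the generated sequence: stepsizes that do not vanish, or smoothness of $\Theta$ at a limit point. Harker and Pang [16] proposed to step slightly beyond the first kink along $d$. Dussault, Frappier, and Gilbert [12], whose paper is our starting point, proved that this method can take $n$ iterations. They also noted that its global convergence was unproved, and that they knew no convergence result based only on the problem's data for any line search along a semismooth Newton direction.

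The globalization techniques known to us avoid the difficulty in one of three ways. Some compute another direction, by solving a complementarity subproblem [21], by following a piecewise linear path [23], or by finding a point in a polyhedron [13]. Some rely on additional structure, such as a continuously differentiable merit function [10, 25] or a contraction [2]. Finally, for piecewise linear equations, one can stop exactly on each kink [18], but the iterate must then be perturbed when several kinks are met at once [15].

This paper shows that the stepsizes suffice. Denote by $\nu(k)$ the largest integer $l$ such that $2^l$ divides $k$, and set

$$\beta_k:=\frac{\lambda^{\nu(k)}}{(k+1)^a}\quad(k\geqslant1),\qquad\text{where }1<\lambda<2^a\leqslant2. \tag{1.4}$$

One may take $(\lambda,a)=(3/2,1)$ or $(5/4,1/2)$. These numbers lie in $(0,1)$, tend to zero, have an infinite sum, and do not depend on the problem. Our results are the following.

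- Let $M$ be a **P**-matrix. With $\alpha_k=\beta_k$, iteration (1.3) finds a target solving (1.1) for every $q$, every starting point, and every choice in (1.2). The same holds for the Harker and Pang stepsizes with extra stepsize $\beta_k$ and no Armijo test. Both properties fail for every other nondegenerate matrix (corollary 4.7).
- Let $F$ be any piecewise $C^1$ function. Suppose that the level set $\{\|F\|\leqslant2\|F(x^0)\|\}$ is bounded and that the generalized Jacobians are nonsingular on it. Then a line search with floor $\beta_k$, restarted whenever it leaves this set, converges to a zero of $F$. Local quadratic convergence can be retained when the pieces have locally Lipschitz derivatives (theorem 4.6).
- Under the same two assumptions, if $F$ is semismooth of positive order, some periodic stepsize sequence, depending on $F$ and on the level set, gives linear convergence (theorem 5.1).

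To our knowledge, no earlier theorem gives convergence from every starting point, with the unmodified Newton direction, under these assumptions alone.

The proofs rest on one observation. If the iterates leave a kink and come back to it, and all their steps but one are nearly exact, then the Newton direction is nearly tangent to the kink, which is therefore harmless (lemma 4.1). An isolated long step thus either frees the iterates or shows that they were not trapped. The sequence (1.4) provides such steps at arbitrarily many scales, which allows an induction on the number of pieces meeting at a kink.

Stepsizes governed by $\nu(k)$ also occur in the silver schedule of Altschuler and Parrilo [3], where they accelerate gradient descent on smooth convex functions. Our use of convex combinations of Jacobians is in the spirit of Clarke's inverse function theorem [9].

Section 2 describes the algorithmic scheme. Section 3 shows by an example that the usual stepsizes fail. Global convergence is proved in section 4 for piecewise smooth equations and in section 5 for semismooth ones. Section 6 concludes.

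*Notation.* We write $[1:n]:=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(x,r)$ for a closed ball, and $\operatorname{co}$ for the convex hull. The identity matrix is $\mathrm{Id}$, its columns are the $e^i$, and $e$ is the vector of all ones.

## 2 The algorithmic scheme

**Definitions 2.1 (piecewise smoothness and regularity)** A continuous function $F:\mathbb R^n\to\mathbb R^n$ is *piecewise* $C^1$ if there are functions $f_1,\dots,f_p\in C^1(\mathbb R^n,\mathbb R^n)$, its *pieces*, such that at each $x$ at least one of them is *active*, meaning that $f_i(x)=F(x)$. We set

$$J(x):=\operatorname{co}\{f_i'(x):f_i\text{ is active at }x\}.$$

The function $F$ is *regular* on a set $\mathcal L$ if all the matrices of $J(x)$ are nonsingular for every $x\in\mathcal L$.

The multifunction $J$ has the following two properties.

- (J1) It is upper semicontinuous, with nonempty compact convex values.
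- (J2) For all $x$ and $y$, there is a $W\in\operatorname{co}J([x,y])$ such that $F(y)-F(x)=W(y-x)$.

Property (J1) holds because an inactive piece remains inactive nearby. Next, $F$ is locally Lipschitz and its Clarke Jacobian $\partial F(x)$ is contained in $J(x)$ [24; chapter 4]. Hence (J2) follows from the same property of $\partial F$. In fact, $\partial F$ satisfies (J1) and (J2) for any locally Lipschitz function [9; propositions 2.6.2 and 2.6.5].

**Remark 2.2** For a complementarity problem, $F(x)=\min(x,G(x))$ with $G$ of class $C^1$. There is one piece $f_I$ for each $I\subseteq[1:n]$, equal to $G(x)$ on $I$ and to $x$ elsewhere. The matrices of $J(x)$ have the form $\mathrm{Id}-D+DG'(x)$, where $D$ is diagonal with entries in $[0,1]$. Since

$$\det(\mathrm{Id}-D+DG'(x))=\sum_{I\subseteq[1:n]}\ \prod_{i\in I}D_{ii}\prod_{i\notin I}(1-D_{ii})\ \det G'(x)_{II},$$

$F$ is regular wherever $G'(x)$ is a **P**-matrix. For the LCP, $f_I$ is active exactly when (1.2) holds, and its Newton direction is the one in (1.3). □

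We judge a stepsize by its linearization error, a quantity that is also used to damp Newton's method for smooth equations [11]. The *defect* of a step from $x$ to $x+\alpha d$ is

$$E:=\frac{\|F(x+\alpha d)-(1-\alpha)F(x)\|}{\|F(x)\|}. \tag{2.1}$$

**Algorithm 2.3 (Newton scheme with a dyadic floor)** Choose $x^0\in\mathbb R^n$, $c>0$, and a sequence (1.4). For $k=1,2,\dots$, stop if $F(x^{k-1})=0$, and otherwise proceed as follows.

1. *Direction.* Take any $V_k\in J(x^{k-1})$ and solve $V_kd^k=-F(x^{k-1})$.
2. *Stepsize.* Take either $\alpha_k=\beta_k$, or any $\alpha_k\in[\beta_k,1]$ whose defect satisfies $E_k\leqslant c\beta_k$.
3. *New iterate.* Set $x^k=x^{k-1}+\alpha_kd^k$.
4. *Safeguard.* If $\|F(x^k)\|>2\|F(x^0)\|$, replace $x^k$ by $x^0$, without resetting the counter $k$.

The safeguard will be shown to act finitely many times, and it is not needed for the LCP. Similar restarts are classical in stochastic approximation [8].

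Three instances of step 2 are of interest. The first is simply $\alpha_k=\beta_k$. The second tries $1,\frac12,\frac14,\dots$ and falls back on $\beta_k$ if no trial above $\beta_k$ is accepted.

The third concerns the LCP. Let $\check\alpha_k$ be the largest $\alpha\in[0,1]$ such that the selected piece is active on $[x^{k-1},x^{k-1}+\alpha d^k]$. The *Harker and Pang stepsize* is

$$\alpha_k=\min(1,\check\alpha_k+\varepsilon_k),\qquad\text{here with any }\varepsilon_k\in[\beta_k,2\beta_k]. \tag{2.2}$$

The freedom in $\varepsilon_k$ can be used to avoid stopping where the line crosses a kink, as in [16]. Unlike [16], we do not require $\Theta$ to decrease.

## 3 A cyclic problem

The factor $\lambda^{\nu(k)}$ cannot be removed from (1.4). To see this, consider the following data, whose matrix is of the type used in [4] for unit stepsizes:

$$M=\begin{pmatrix}1&0&3\\3&1&0\\0&3&1\end{pmatrix},\qquad q=e. \tag{3.1}$$

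The principal minors of $M$ are $1$ and $28$, so that $M$ is a **P**-matrix. The solution is $0$.

**Proposition 3.1 (failure of constant and harmonic stepsizes)** *Apply (1.3) to problem (3.1), either with any constant stepsize in $(0,1]$ or with $\alpha_k=1/(k+1)$. There is a nonempty open set of starting points from which no target is ever the solution and the iterates do not converge to it.*

PROOF. Write $M=\mathrm{Id}+3S$, where $S(u_1,u_2,u_3)=(u_3,u_1,u_2)$, and use the affine coordinates $u:=x-(Mx+q)=-3Sx-e$. If $u_i>0$ and the other two components are negative, then $I=\{i\}$. The target is then $-e^i$, whose $u$-coordinates are $S^{i-1}t$ with $t:=(-1,2,-1)$.

For a constant stepsize $\alpha$, set $b:=1-\alpha$ and

$$u^0:=\frac{\alpha}{1+b+b^2}\,(2+b,\,-1-2b,\,b-1).$$

This vector has signs $(+,-,-)$ and satisfies $bu^0+\alpha t=Su^0$. Hence $u^k=S^ku^0$.

For $\alpha_k=1/(k+1)$, set $u^0:=(\frac12,-\frac32,-\frac12)$. Then $u^0+t=Su^0$, so that $u^k=S^ku^0/(k+1)$ and $x^k\to-e/3$.

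As long as the signs are unchanged, a perturbation $\delta$ of $u^0$ changes $u^k$ by $b^k\delta$ in the first case and by $\delta/(k+1)$ in the second. For small $\delta$, the signs are therefore never changed. □

## 4 Global convergence

### Runs and their defects

Up to lemma 4.2, we only use (J1), (J2), and the regularity of $F$ on a compact set $\mathcal L$.

By (J1) and compactness, there is an $r>0$ such that the matrices of the sets $\operatorname{co}J(B(x,r))$, $x\in\mathcal L$, are uniformly bounded and have uniformly bounded inverses. Multiplying $F$ by a positive constant changes neither the directions nor the defects. We may therefore assume that, for some $\kappa\geqslant1$,

$$\|v\|\leqslant\|Av\|\leqslant\kappa\|v\|\qquad\text{for all }v\in\mathbb R^n,\ A\in\operatorname{co}J(B(x,r)),\ x\in\mathcal L. \tag{4.1}$$

A *step* goes from a point $x\in\mathcal L$ with $F(x)\ne0$ to $x+\alpha d$, where $\alpha\in(0,1]$ and $Vd=-F(x)$ for some $V\in J(x)$. A *run* is a finite sequence of consecutive steps, and a *subrun* consists of consecutive steps of a run. With a run we associate

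- its *duration* $T:=\sum\alpha_k$ and its *defect* $\mathcal E:=\sum E_k$,
- the norm $\rho$ of $F$ at its first point,
- the polygonal path $\Gamma$ joining its iterates, and the set $\mathcal A:=\operatorname{co}J(\Gamma)$.

The run is *$\eta$-accurate* if $\mathcal E\leqslant\eta T$. By (2.1), a step multiplies $\|F\|$ by at most $1-\alpha+E$. Hence the last point $x$ of a run satisfies

$$\|F(x)\|\leqslant\rho\exp(\mathcal E-T). \tag{4.2}$$

By (J2), for each step there is a $W_k\in\mathcal A$ such that

$$F(x^k)-F(x^{k-1})=\alpha_kW_kd^k,\qquad E_k=\alpha_k\frac{\|(W_k-V_k)d^k\|}{\|F(x^{k-1})\|}. \tag{4.3}$$

Fix $T_0>0$ such that $4\kappa T_0\leqslant1$ and $2T_0\max_{\mathcal L}\|F\|\leqslant r$. A run is *short* if $T\leqslant T_0$. For a short run, an induction on the steps, using (4.1) and (4.3), gives the following facts.

- (S1) One has $\|d^k\|\leqslant\|F(x^{k-1})\|\leqslant2\rho$. A subrun of duration $\theta$ thus has length at most $2\rho\theta$, the path $\Gamma$ lies within distance $r$ of its first point, and (4.1) holds on $\mathcal A$.
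- (S2) The values of $F$ at any two iterates differ by at most $2\kappa\rho T\leqslant\rho/2$.
- (S3) One has $E_k\leqslant2\kappa\alpha_k$.

The next lemma is the key to the paper. Its assumption (4.4) says that all the Jacobians met by the run nearly agree on $z'-z$. This happens when $z$ and $z'$ are close to a kink common to all the pieces involved.

**Lemma 4.1 (return with one inexact step)** *Consider a short run with $\kappa T\leqslant\eta$, and a subrun of duration $\theta>0$ going from $z$ to $z'$. Suppose that the defects of the steps of this subrun, one step excepted, sum to at most $\eta\theta$, and that*

$$\|F(z')-F(z)-A(z'-z)\|\leqslant\eta\rho\theta\qquad\text{for all }A\in\mathcal A. \tag{4.4}$$

*Then the whole run is $40\kappa^2\eta$-accurate.*

PROOF. Set $u:=(z'-z)/\theta$ and $g:=(F(z')-F(z))/\theta$. By (4.4),

$$\|g-Au\|\leqslant\eta\rho\quad\text{and}\quad\|(A-A')u\|\leqslant2\eta\rho\qquad\text{for all }A,A'\in\mathcal A. \tag{4.5}$$

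Let $\alpha$, $d$, $V$, $W$ be the data of the excepted step. Summing (4.3) over the subrun gives

$$\theta g=\alpha Wd+(\theta-\alpha)Vd+\sum\nolimits'\alpha_k(V_kd^k-Vd)+\sum\nolimits'\alpha_k(W_k-V_k)d^k,$$

where the sums range over the other steps of the subrun. Since $V_kd^k=-F(x^{k-1})$, (S2) yields

$$\|V_kd^k-Vd\|\leqslant2\eta\rho\qquad\text{for every step }k\text{ of the run}. \tag{4.6}$$

The first sum thus has norm at most $2\eta\rho\theta$. So does the second, by (4.3), (S1), and the assumption on the defects. Therefore

$$\|g-\bar Ad\|\leqslant4\eta\rho,\qquad\text{where }\bar A:=\frac\alpha\theta W+\Big(1-\frac\alpha\theta\Big)V.$$

The matrix $\bar A$ belongs to the convex set $\mathcal A$. Hence (4.1) and (4.5) give

$$\|u-d\|\leqslant\|\bar A(u-d)\|\leqslant5\eta\rho.$$

Now let $k$ be any step of the whole run. From

$$V_k(u-d^k)=(V_k-V)u+V(u-d)+(Vd-V_kd^k),$$

together with (4.1), (4.5), and (4.6), we get $\|u-d^k\|\leqslant(4+5\kappa)\eta\rho\leqslant9\kappa\eta\rho$. It follows that

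$$\|(W_k-V_k)d^k\|\leqslant\|(W_k-V_k)u\|+2\kappa\|d^k-u\|\leqslant20\kappa^2\eta\rho.$$

Since $\|F(x^{k-1})\|\geqslant\rho/2$ by (S2), (4.3) gives $E_k\leqslant40\kappa^2\eta\,\alpha_k$. □

We use this lemma to pass from one scale to the next.

**Lemma 4.2 (change of scale)** *Let $H>0$ and consider a short run with $\kappa T\leqslant\eta$. Suppose that it is partitioned into subruns, called blocks, and single steps, called isolated, in such a way that the following hold.*

- *(a) The defects of the isolated steps sum to at most $\eta T$. In any subrun of duration $\theta$, the defects of the isolated steps, at most one excepted, sum to at most $\eta\theta$.*
- *(b) A subrun that contains no isolated step of stepsize at least $H$ has defect at most $\eta T$.*
- *(c) If $z$ and $z'$ are endpoints of blocks that are not $\eta$-accurate, then $\|F(z')-F(z)-A(z'-z)\|\leqslant\eta\rho H$ for all $A\in\mathcal A$.*

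*Then the run is $80\kappa^2\eta$-accurate.*

PROOF. Call a block *bad* if it is not $\eta$-accurate. Consider the smallest subrun, possibly empty, that contains all the bad blocks.

Suppose first that this subrun has no isolated step of stepsize at least $H$. By (b), the bad blocks contribute at most $\eta T$ to $\mathcal E$. So do the other blocks, and so do the isolated steps by (a). Hence $\mathcal E\leqslant3\eta T$.

Otherwise, such a step lies between two successive bad blocks. The subrun from the end $z$ of the first to the beginning $z'$ of the second has duration $\theta\geqslant H$. It consists of $\eta$-accurate blocks and isolated steps. By (a), its defect, one step excepted, is at most $2\eta\theta$. By (c), lemma 4.1 applies with $2\eta$ in place of $\eta$. □

### The dyadic stepsizes

The inequality $\lambda<2$ makes the long steps in (1.4) rare enough for (a), while $\lambda>1$ makes them long enough for (c). Set $\gamma_m:=\sum_{l\geqslant m}(\lambda/2)^l$, which tends to zero as $m\to\infty$.

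**Lemma 4.3 (rarity of the long steps)** *Let $m\geqslant0$. The sum of $\lambda^{\nu(k)}$ over the multiples $k$ of $2^m$ in $[1:N]$ is at most $\gamma_mN$. The same bound holds in any interval of $N$ positive integers, once a suitable element has been removed from it.*

PROOF. There are at most $N/2^l$ integers $k\in[1:N]$ with $\nu(k)=l$, which proves the first claim. In any interval, $\nu$ has a unique maximizer $k^*$, because between two integers with the same value of $\nu$ lies one with a larger value. For the other $k$ of the interval, $\nu(k)=\nu(|k-k^*|)$. It remains to apply the first claim on each side of $k^*$. □

Fix a constant $C>0$. We say that a run has *level* $m\geqslant1$ and *scale* $h>0$ if it has $2^m-1$ steps and these, numbered from $1$, satisfy

$$\alpha_k\geqslant h\lambda^{\nu(k)}\qquad\text{and}\qquad E_k\leqslant Ch\lambda^{\nu(k)}.$$

By lemma 4.3, such a run satisfies

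$$T\geqslant(2^m-1)h\qquad\text{and}\qquad\mathcal E\leqslant C\gamma_02^mh. \tag{4.7}$$

For $1\leqslant l<m$, removing the steps whose number is a multiple of $2^l$ leaves runs of level $l$ and scale $h$. Indeed, $\nu(i2^l+k)=\nu(k)$ when $0<k<2^l$.

**Proposition 4.4 (accuracy of dyadic runs)** *Let $F$ be piecewise $C^1$ and regular on the compact set $\mathcal L$, and let $\eta>0$. For every sufficiently large $m$, there is an $h_0>0$ such that all the runs of level $m$ and scale $h\leqslant h_0$ are $\eta$-accurate.*

PROOF. We show by induction on $j$ that the statement holds, for every $\eta$, for the runs such that at most $j$ pieces are active somewhere on $\Gamma$. The case $j=0$ is void and the case $j=p$ is the proposition. Assume the result for $j-1$.

Let $L$ be a bound on all the $\|f_i'\|$ on the closed $r$-neighborhood of $\mathcal L$, and let $\omega$ be a common modulus of continuity of the $f_i'$ there. Set $\eta':=\eta/(80\kappa^2)$. Choose a level $l$ for which the induction hypothesis applies with $\eta'$ and for which $C\gamma_l\leqslant\eta'$. Then choose $l'\geqslant l$, and finally any $m>l'$, such that

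$$\frac{4LC\gamma_02^l}{\eta'}\leqslant\frac{\eta'\lambda^{l'}}4\qquad\text{and}\qquad C\gamma_02^{l'}\leqslant\eta'(2^m-1). \tag{4.8}$$

Consider a run of level $m$ and scale $h$, with at most $j$ pieces active on $\Gamma$. If it is $\eta'$-accurate, we are done. Otherwise, (4.7) gives

$$T\leqslant C\gamma_02^mh/\eta'. \tag{4.9}$$

For small $h$, the run is then short and $\kappa T\leqslant\eta'$.

Declare isolated the steps whose number is a multiple of $2^l$, take as blocks the runs of level $l$ that remain, and set $H:=h\lambda^{l'}$. We check the assumptions of lemma 4.2 with $\eta'$.

(a) A subrun of $N$ steps has duration at least $hN$. Both claims thus follow from lemma 4.3 and $C\gamma_l\leqslant\eta'$.

(b) The steps whose number is a multiple of $2^{l'}$ are isolated and have stepsize at least $H$. A subrun avoiding them lies in a run of level $l'$. By (4.7) and (4.8), its defect is at most $C\gamma_02^{l'}h\leqslant\eta'T$.

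(c) Let $z$ be an endpoint of a block that is not $\eta'$-accurate. By (4.7), this block has duration at most $C\gamma_02^lh/\eta'$. For small $h$, the induction hypothesis shows that at least $j$ pieces are active on its path. Hence *every* piece $f_i$ active somewhere on $\Gamma$ is active somewhere on the path of this block. Since $f_i-F$ is $2L$-Lipschitz along $\Gamma$, (S1) and (4.8) give

$$\|f_i(z)-F(z)\|\leqslant4L\rho\,C\gamma_02^lh/\eta'\leqslant\eta'\rho H/4.$$

Let $z'$ be another such endpoint, let $y\in\Gamma$, and let $f_i$ be active at $y$. The diameter of $\operatorname{co}\Gamma$ is at most $2\rho T$, so that

$$\|F(z')-F(z)-f_i'(y)(z'-z)\|\leqslant\eta'\rho H/2+2\rho T\,\omega(2\rho T).$$

By (4.9), $T/H$ is bounded independently of $h$, and $\rho T\to0$ uniformly as $h\to0$. The right-hand side is thus at most $\eta'\rho H$ for small $h$. By convexity, this bound extends from the matrices $f_i'(y)$ to all of $\mathcal A$.

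Lemma 4.2 now shows that the run is $\eta$-accurate. □

**Proposition 4.5 (decrease of the residual)** *Let $F$ be piecewise $C^1$ and regular on the compact set $\mathcal L$. There is a $k_0$, depending only on $F$, its pieces, $\mathcal L$, $c$, $\lambda$, and $a$, with the following property. If $k>j\geqslant k_0$, if $x^{j+1},\dots,x^k$ are obtained from $x^j$ by steps 1–3 of algorithm 2.3, and if $x^j,\dots,x^{k-1}\in\mathcal L$, then*

$$\|F(x^k)\|\leqslant2\exp\Big(-\frac12\sum_{i=j+1}^k\alpha_i\Big)\|F(x^j)\|. \tag{4.10}$$

PROOF. Set $c':=\max(c,2\kappa)$. Take $k_0$ large enough to have $\beta_i\leqslant T_0$ for $i>k_0$. By step 2 and (S3), $E_i\leqslant c'\beta_i$ for all $i\in[j+1:k]$.

Apply proposition 4.4 with $C:=2c'$ and $\eta:=1/4$, and choose the level $m$ so large that also $2c'\gamma_m\leqslant1/4$. Increase $k_0$ so that $k_0\geqslant2^m$ and $k_0^{-a}\leqslant h_0$. Let $T$ and $\mathcal E$ be the duration and the defect of the run from $x^j$ to $x^k$. We divide its steps into three groups.

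The first group consists of the complete intervals $s2^m<i<(s+1)2^m$ contained in $[j+1:k]$. On such an interval, $h\lambda^{\nu(i)}\leqslant\beta_i\leqslant2h\lambda^{\nu(i)}$ with $h:=((s+1)2^m)^{-a}\leqslant h_0$. It is therefore a run of level $m$ and scale $h$. This group contributes at most $T/4$ to $\mathcal E$.

The second group consists of the multiples of $2^m$. For $2^s\leqslant i<2^{s+1}$, one has $\beta_i\leqslant2^{-as}\lambda^{\nu(i)}$ and $\alpha_i\geqslant2^{-as}/2$. Apply lemma 4.3 to the part of $[j+1:k]$ lying in this range. The removed index satisfies $\beta_i\leqslant(\lambda2^{-a})^s$. Summing over $s$, we find that this group contributes at most

$$2c'\gamma_mT+c'\sum_{s\geqslant\lfloor\log_2k_0\rfloor}(\lambda2^{-a})^s.$$

The third group consists of the remaining steps, which lie at the two ends of the run. It contributes at most $2^{m+1}c'\sup_{i>k_0}\beta_i$.

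Since $\lambda<2^a$ and $\beta_i\to0$, we obtain $\mathcal E\leqslant T/2+\ln2$ for $k_0$ large enough. Now (4.2) gives (4.10). □

**Theorem 4.6 (global convergence of algorithm 2.3)** *Let $F$ be piecewise $C^1$ and $x^0\in\mathbb R^n$. Suppose that $\mathcal L:=\{x:\|F(x)\|\leqslant2\|F(x^0)\|\}$ is bounded and that $F$ is regular on $\mathcal L$.*

1) *Whatever the choices in steps 1 and 2, the safeguard acts finitely many times, and the iterates stop at or converge to a zero of $F$.*

2) *Suppose in addition that $a<1$, that the pieces have locally Lipschitz derivatives, and that the unit stepsize is taken whenever step 2 allows it. Then, if the algorithm does not stop, $\alpha_k=1$ for all large $k$ and the convergence is quadratic.*

PROOF. 1) By step 4, all the iterates lie in the compact set $\mathcal L$, so that the algorithm is well defined. Assume that it does not stop. If the safeguard acts at an iteration $j\geqslant k_0$, then $x^j=x^0$, and (4.10) shows by induction on $k$ that it never acts again. In all cases, there is thus a $j$ such that (4.10) holds for all $k>j$.

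Since $\sum\alpha_k\geqslant\sum\beta_k=\infty$, we get $F(x^k)\to0$. Moreover, $\|x^k-x^{k-1}\|\leqslant\alpha_k\|F(x^{k-1})\|$ for $k>j$, and the right-hand side is summable by (4.10) and $\alpha_k\leqslant1$. Hence $x^k$ converges to a zero $\bar x$.

2) For $x$ near $\bar x$, every piece active at $x$ vanishes at $\bar x$. Hence $F(x)-V(x-\bar x)=O(\|x-\bar x\|^2)$ for $V\in J(x)$, and $x+d-\bar x=O(\|x-\bar x\|^2)$, as in [19]. By (J2) and (4.1), $\|x-\bar x\|\leqslant\|F(x)\|$. The defect of the unit step, which is $\|F(x+d)\|/\|F(x)\|$, is therefore $O(\|F(x)\|)$. Now (4.10) gives

$$\|F(x^{k-1})\|=O\Big(\exp\Big(-\frac{k^{1-a}}{2(1-a)}\Big)\Big)=o(\beta_k),$$

so that the unit stepsize is eventually allowed. □

By remark 2.2, the theorem applies to a nonlinear complementarity problem as soon as $\mathcal L$ is bounded and $G'$ is a **P**-matrix on $\mathcal L$.

For the LCP, the safeguard can be dropped and the assumption on the matrix is necessary. The proof of necessity follows the idea of Ben Gharbia and Gilbert [5, 6], who characterized **P**-matrices by the absence of cycles of length two for unit stepsizes.

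**Corollary 4.7 (finite termination characterizes P-matrices)** *Let $M$ be nondegenerate and fix a sequence (1.4). The following properties are equivalent.*

- *(i) $M$ is a **P**-matrix.*
- *(ii) For all $q$, all $x^0$, and all choices in (1.2), iteration (1.3) with $\alpha_k=\beta_k$ produces, after finitely many iterations, a target that solves (1.1).*
- *(iii) The same holds with the Harker and Pang stepsizes (2.2).*

PROOF. Assume (i). By remark 2.2, all the sets $J(x)$ lie in a single compact convex set of nonsingular matrices, so that (4.1) holds globally.

With (2.2), the selected piece is affine and active up to $\check\alpha_k$. By (J2), there is a $W$ in this set of matrices such that

$$F(x^k)-(1-\alpha_k)F(x^{k-1})=(\alpha_k-\check\alpha_k)(W-V_k)d^k.$$

Hence $E_k\leqslant4\kappa\beta_k$, and also $\alpha_k\geqslant\beta_k$. Both stepsize rules thus obey step 2 of algorithm 2.3 with $c=4\kappa$.

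The iterates remain in the convex hull $\mathcal L$ of $x^0$ and the $2^n$ targets, which is compact. By proposition 4.5 and the argument of theorem 4.6, they reach or converge to a solution $\bar x$. Near $\bar x$, every active piece $f_I$ vanishes at $\bar x$, which means that $x^{(I)}=\bar x$ (see also [14]). This proves (ii) and (iii).

Assume now that (i) fails. Let $I'$ be a minimal set with $\det M_{I'I'}<0$, let $i\in I'$, and set $I:=I'\setminus\{i\}$. Define $w$ by $w_i=1$, $w=0$ outside $I'$, and $(Mw)_I=0$. By the Schur formula,

$$s:=(Mw)_i=\det M_{I'I'}/\det M_{II}<0.$$

For a number $K>0$, let $\hat x$ equal $K$ on $I$ and $0$ elsewhere. Choose $q$ so that $M\hat x+q$ equals $0$ on $I$, $-1$ at $i$, and $K$ outside $I'$. Then $x^{(I)}=\hat x$ and $x^{(I')}=\hat x+w/s$. Neither point is a solution, since $(Mx^{(I)}+q)_i=-1$ and $x^{(I')}_i=1/s<0$.

For large $K$, the only sets allowed by (1.2) on the segment $[x^{(I)},x^{(I')}]$ are $I$ and $I'$. Started on this segment, iteration (1.3) never leaves it, whatever the stepsizes in $(0,1]$, and has no other target. Hence (ii) and (iii) fail. □

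## 5 Semismooth equations

We now drop the assumption that there are finitely many pieces. Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, take $J:=\partial F$, and define regularity with this $J$. We say that $F$ is *semismooth of positive order* if, for each $z$, there is a $\sigma>0$ such that

$$\sup_{V\in J(y)}\|F(y)-F(z)-V(y-z)\|=O(\|y-z\|^{1+\sigma})\qquad\text{as }y\to z. \tag{5.1}$$

No uniformity in $z$ is required. This class contains the strongly semismooth functions and the locally Lipschitz semialgebraic functions [7]. The next theorem is a global counterpart of the local theorem of Qi and Sun [22]. Its stepsizes depend on the problem and are not given explicitly.

**Theorem 5.1 (a periodic globalization)** *Let $F$ be locally Lipschitz and semismooth of positive order, and let $R>0$. Suppose that $\mathcal L:=\{x:\|F(x)\|\leqslant2R\}$ is bounded and that $F$ is regular on $\mathcal L$. Then there are a sequence $(\alpha_k)$ in $(0,1]$, periodic of some period $N$, and a number $\vartheta<1$ with the following property. For every $x^0$ with $\|F(x^0)\|\leqslant R$ and all choices $V_k\in\partial F(x^{k-1})$, the iterates*

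$$x^k=x^{k-1}-\alpha_kV_k^{-1}F(x^{k-1})$$

*remain in $\mathcal L$, converge to a zero of $F$, and satisfy $\|F(x^{iN})\|\leqslant\vartheta^i\|F(x^0)\|$ for all $i\geqslant0$.*

PROOF. We use the normalization (4.1) and the terminology of section 4. A *word* is a nonempty finite sequence of stepsizes, and its duration is their sum.

1) *Steps near a zero.* By (J2) and (4.1), $F$ is injective on $B(x,r)$ for $x\in\mathcal L$. The set $Z$ of its zeros is therefore finite.

Let $z\in Z$ and $\epsilon>0$. Consider a step from a point $x$ close to $z$, and set $\rho:=\|F(x)\|\geqslant\|x-z\|$. By (5.1) and (4.1), $\|d+x-z\|\leqslant\epsilon\rho$. For $y\in[x,x+\alpha d]$ and $A\in J(y)$, we have $\|y-x\|\leqslant\alpha\rho$, and (5.1) gives

$$\|A(x-z)-F(x)\|\leqslant2\epsilon\rho+2\kappa\alpha\rho.$$

Hence $\|Ad+F(x)\|\leqslant((\kappa+2)\epsilon+2\kappa\alpha)\rho$. By (J2), there are thus $\delta_0>0$ and $\bar\alpha>0$ such that $E\leqslant\alpha/2$ for every step with $\alpha\leqslant\bar\alpha$ that starts within distance $2\delta_0$ of $Z$.

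Set $K_0:=\{x\in\mathcal L:\operatorname{dist}(x,Z)\geqslant\delta_0\}$, and take $\rho_0\in(0,R]$ with $\|F\|\geqslant\rho_0$ on $K_0$.

2) *Removing a set on which (5.1) is uniform.* For $j\geqslant1$, let $\Sigma_j$ be the set of the $z\in\mathcal L$ such that

$$\|F(y)-F(z)-V(y-z)\|\leqslant j\|y-z\|^{1+1/j}\qquad\text{whenever }\|y-z\|<1/j\text{ and }V\in J(y). \tag{5.2}$$

By (5.1), these sets cover $\mathcal L$.

Call a compact set $K\subseteq K_0$ *good* if, for every $\eta\in(0,1]$, there is a word of duration at most $\eta$ such that every run with these stepsizes, all of whose steps start in $K$, is $\eta$-accurate. The empty set is good. We claim that, for any fixed $j$, the set $K$ is good as soon as all the sets

$$K^\delta:=\{x\in K:\operatorname{dist}(x,\Sigma_j)\geqslant\delta\},\qquad\delta>0,$$

are good.

To prove the claim, let $\eta\in(0,1]$ and, for a small $\tau>0$, set

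$$\eta':=\frac\eta{80\kappa^2},\qquad Q:=\Big\lceil\frac{2\kappa}{\eta'}\Big\rceil,\qquad H:=\frac{\eta'\tau}{2\kappa},\qquad\delta:=\frac{\eta'\rho_0H}{16\kappa}.$$

Let $w$ be a word given by the goodness of $K^\delta$ for the tolerance $\min(\eta',\tau,\delta/(4R))$. Repeat $w$ until a duration $\tau'\in[\tau,2\tau]$ is reached, and call the result a *stage*. The new word consists of $Q$ stages separated by single stepsizes $H$. Its duration $T$ lies in $[Q\tau',3Q\tau]$. For small $\tau$, we have $T\leqslant T_0$ and $\kappa T\leqslant\eta'$.

Consider a run with this word, all of whose steps start in $K$, so that $\rho_0\leqslant\rho\leqslant2R$. Take the copies of $w$ as blocks and the separating steps as isolated steps. We check the assumptions of lemma 4.2 with $\eta'$.

(a) By (S3), an isolated step has defect at most $\eta'\tau$. There are fewer than $Q$ such steps, and a subrun containing $i$ of them contains $i-1$ stages. Both claims follow.

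(b) A subrun without isolated steps lies in one stage. Its defect is at most $2\kappa\tau'\leqslant\eta'Q\tau'\leqslant\eta'T$.

(c) A block that is not $\eta'$-accurate has an iterate at distance less than $\delta$ from $\Sigma_j$, and its length is at most $\delta$ by (S1). Two endpoints $z$ and $z'$ of such blocks are thus within $2\delta$ of points $\zeta$ and $\zeta'$ of $\Sigma_j$. Every $y\in\Gamma$ is within $2\rho T+2\delta\leqslant3\rho T$ of $\zeta$ and $\zeta'$. For small $\tau$ and $V\in J(y)$, we apply (5.2) at $\zeta$ and at $\zeta'$, subtract, and then replace $\zeta,\zeta'$ by $z,z'$. This gives

$$\|F(z')-F(z)-V(z'-z)\|\leqslant2j(3\rho T)^{1+1/j}+8\kappa\delta.$$

The last term is at most $\eta'\rho H/2$. So is the other one for small $\tau$, since $T/H$ is bounded independently of $\tau$. The bound extends to $\mathcal A$ by convexity.

By lemma 4.2, the run is $\eta$-accurate. The claim is proved.

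3) *The set $K_0$ is good.* Suppose that it is not. Applying the claim for $j=1,2,\dots$, we obtain compact sets $K_0\supseteq K_1\supseteq K_2\supseteq\cdots$, none of them good, with $K_j\cap\Sigma_j=\varnothing$. They are nonempty, so that they have a common point. This point of $\mathcal L$ belongs to no $\Sigma_j$, a contradiction.

4) *Conclusion.* Take a word given by the goodness of $K_0$ for $\eta:=\min(1/2,\bar\alpha,T_0,\delta_0/(2R))$. Let $N$ be its length and $T$ its duration.

Apply this word from a point where $\|F\|\leqslant R$. By (S1) and (S2), applied step by step, the iterates remain in $\mathcal L$ and their path has length at most $\delta_0$. If they reach a zero, they stay there. Otherwise, either all the steps start in $K_0$, or all start within distance $2\delta_0$ of $Z$. In both cases the run is $\frac12$-accurate. By (4.2), the word multiplies $\|F\|$ by at most $\vartheta:=\exp(-T/2)$.

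It remains to repeat the word periodically. By (S1), the lengths of the successive periods are bounded by a geometric sequence, so that the iterates converge. □

## 6 Conclusion

For regular equations with bounded level sets, the Newton direction is enough for global convergence, both in the piecewise smooth case and under semismoothness of positive order. The residual must be allowed to increase occasionally, and the stepsizes used here mix many scales. For piecewise smooth equations, one explicit sequence serves all problems in all dimensions. In particular, it makes the Newton-min algorithm, and the Harker and Pang algorithm without its Armijo test, terminate on every LCP with a **P**-matrix.

The results concern convergence and say little about speed. The index $k_0$ given by the proof grows very rapidly with the number of pieces, so that the doubts expressed in [12] about gaining efficiency through the stepsizes are not contradicted. The original Harker and Pang algorithm, with its Armijo test, is not covered. We also do not know whether the sequence (1.4) works for all the functions of theorem 5.1.
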